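# How Many Clusters Can a Normal Approximation Support in Bayesian Mixed Effects Binomial Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling for the logit-normal binomial model becomes conjugate when each cluster's likelihood is replaced by a normal kernel computed from that cluster alone. We ask how large the number of clusters $k$ can be, under the best choice of kernel, before the resulting posterior for the parameters separates from the exact one in total variation. We assume a common cluster size $n\to\infty$, a regular bounded design and a compactly supported prior. The usual kernel is valid exactly when $k=o(n^2)$. A closed-form correction is valid for $k=o(n^6)$, and no kernel with a smooth expansion in $1/n$ improves on this in the intercept-only model, apart from a null set of parameters. A kernel that uses the parity of the count is valid up to $k=\exp\{c\tau(\log n)^2\}$ for every $c<1$, where $\tau$ is the random effects precision. It also makes the sufficient reduction step exact. In the intercept-only model, no consistent kernel, even a randomized one, achieves any $c>1$ at almost all parameter values.

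**Keywords:** asymptotic approximation, binomial regression, empirical logit, generalized linear mixed models, sufficient reduction.

## 1 Introduction

Clustered binary data are often analyzed by summarizing each cluster with an estimated log odds and a variance, and then fitting a normal hierarchical model. The bias of this practice has a long history. Gart et al. (1985) studied the empirical logit and its covariance with its estimated variance, and found that neither of the two classical half corrections reduces bias in all settings. Bakbergenuly et al. (2016) documented the damage that transformation bias does to coverage when many studies are combined.

In Bayesian computation, the Max-and-Smooth method of Hrafnkelsson et al. (2021) uses normal kernels that match either the mode and curvature, or the first two moments, of each likelihood. Berman et al. (2023) place the first of these kernels inside a Gibbs sampler. They also replace the $k$ latent effects by a low-dimensional "sufficient reduction", drawn from a second normal approximation. They leave very large $k$ for future study.

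The closest theory we know is that of Ogden (2017). She relates posterior accuracy to the error in the score, and shows that the Laplace approximation for a logit-normal model with clusters of size $n$ is valid when $k=o(n^4)$. Chen et al. (2026) bound the regret caused by normal approximation in nonparametric empirical Bayes. Higher-order corrections can be obtained by changing the estimating equations (Bonhomme et al., 2024), but these do not in general come from a normal kernel.

Here we keep the normal kernel and optimize over it. The model is

$$Y_i\mid u_i\overset{\perp}{\sim}\mathrm{Bin}(n,p_i),\qquad \mathrm{logit}(p_i)=u_i,\qquad u_i\overset{\perp}{\sim}N(x_i\beta,s),\qquad i=1,\dots,k, \tag{1}$$

with $s=1/\tau$. Each cluster may report any center and any precision computed from its own count. How many clusters can the best such report support?

There are two answers, under the assumptions of Section 2.1. For reports that are smooth in the empirical logit, which include the familiar corrections, the limit is $n^6$. For general reports it is $n^{(1+o(1))\tau\log n}$, in the sense of Propositions 4 and 6. The constructions allow covariates, and the impossibility results hold already without them.

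Section 2 gives a criterion for validity, the best smooth rule and the parity rule. Section 3 extends the last construction so that the full conditionals of the latent effects also remain accurate. Section 4 gives the matching impossibility result, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Method

### 2.1 Normal approximation rules

A *rule* assigns to each $n$ and each count $y$ a center $z\in\mathbb R$ and a precision $w\ge0$. It may randomize among finitely many values, independently across clusters. We write $v=1/w$. Replacing the $i$th binomial likelihood by $\exp\{-w_i(u_i-z_i)^2/2\}$ gives the update

$$u_i\mid\text{else}\sim N\left(\frac{w_iz_i+\tau x_i\beta}{w_i+\tau},\ \frac1{w_i+\tau}\right). \tag{2}$$

With $\tilde\pi=y/n$ and $\tilde u=\mathrm{logit}(\tilde\pi)$, the rule of Berman et al. (2023) is

$$z=\tilde u,\qquad w=n\tilde\pi(1-\tilde\pi). \tag{3}$$

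They exclude $y\in\{0,n\}$, where we put $z=w=0$.

Let $\theta=(\beta,s)$, and let $\Pi$ be its exact posterior. The sampler that uses (2) is an exact Gibbs sampler for the modified model. Its invariant law $\tilde\Pi$ for $\theta$ is the posterior for the log likelihood

$$\tilde\Lambda(\theta)=-\frac12\sum_{i=1}^k\left\{\log(1+sw_i)+W_i(z_i-x_i\beta)^2\right\},\qquad W_i=\frac{w_i}{1+sw_i}.$$

The data follow (1) at a fixed $\theta_0=(\beta_0,s_0)$, with $\tau_0=1/s_0$. We let $n\to\infty$ and $k=k_n\to\infty$, and write $L=\log n$. The following assumptions hold throughout.

**(A1)** The rows $x_i\in\mathbb R^d$ of $X$ are uniformly bounded, and $k^{-1}X^\top X\to M$, a positive definite matrix.

**(A2)** The prior is supported on a compact box $\Theta\subset\mathbb R^d\times(0,\infty)$, has a continuous positive density there, and $\theta_0$ is interior to $\Theta$.

**(A3)** The rule is consistent. For a cluster with $u\sim N(\mu,s)$, and every fixed $(\mu,s)$, we have $E(z-u)^4\to0$ and $w\to\infty$ in probability.

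Truncated normal and gamma priors satisfy (A2). We call a rule *valid* at $\theta_0$ along $k_n$ if $\|\tilde\Pi-\Pi\|_{TV}\to0$ in probability. For a cluster with $u\sim N(\mu,s)$, define

$$b_1(\mu,s)=E\{W(z-\mu)\},\qquad b_2(\mu,s)=E\{W^2(z-\mu)^2-W\}.$$

Let $\bar b$ be the average over $i$ of the vectors $(x_ib_1,\ b_2/2)^\top$ evaluated at $(x_i\beta_0,s_0)$. Let $J=\mathrm{diag}\{M/s_0,\ 1/(2s_0^2)\}$.

**Proposition 1.** *We have*

$$\|\tilde\Pi-\Pi\|_{TV}=2\Phi\left(\tfrac12\sqrt{k\,\bar b^\top J^{-1}\bar b}\right)-1+o_P(1).$$

*Hence a rule is valid if and only if $\sqrt k\,\bar b\to0$.*

This is a Bernstein–von Mises argument in the spirit of Ogden (2017). What matters for us is that only the *mean* error of the score must be $o(k^{-1/2})$. The error in an individual cluster may be much larger.

For one cluster, put $p=\mathrm{expit}(u)$, $q=1-p$, $S=Y-np$ and $I=npq$. Write $E_u$ for expectation given $u$. With $D=w(z-u)-S$, define

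$$\rho_1(u,s)=E_u\frac{D}{1+sw},\qquad \rho_2(u,s)=E_u\frac{D^2+w-I}{(1+sw)^2}.$$

**Proposition 2.** *For every rule, $b_1=E\rho_1$ and $b_2=E\rho_2+2\,\partial_\mu b_1$.*

When $w>0$ it is convenient to write

$$\rho_1=E_u\frac{R}{s+v},\qquad \rho_2=E_u\frac{N}{(s+v)^2},\qquad R=z-u-vS,\qquad N=R^2+v-v^2I. \tag{4}$$

### 2.2 Smooth normal approximations

Let $\mathcal E$ be the class of smooth functions on $\mathbb R$ whose derivatives of each order, including order zero, grow at most exponentially. A nonrandomized rule is *smooth* if $|z|\le n^C$ at $y\in\{0,n\}$ and, uniformly over $0<y<n$,

$$z=\tilde u+\sum_{j=1}^3\frac{z_j(\tilde u)}{n^j}+O\left(\frac{e^{C|\tilde u|}}{n^4}\right),\qquad v=\sum_{j=1}^3\frac{v_j(\tilde u)}{n^j}+O\left(\frac{e^{C|\tilde u|}}{n^4}\right),$$

with $z_j,v_j\in\mathcal E$. This class contains (3), the continuity-corrected logits and the moment-matching kernel. It also contains

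$$z=\tilde u+\frac{\tilde\pi-1/2}{(n-6)\tilde\pi(1-\tilde\pi)+23/6},\qquad w=(n-5)\tilde\pi(1-\tilde\pi)+\frac32, \tag{5}$$

again with $z=w=0$ at $y\in\{0,n\}$.

**Proposition 3.**

*(a) Rule (3) is valid if and only if $k=o(n^2)$. For this rule,*

$$b_1=-\frac{\tau e^{s/2}\sinh\mu}{n}+O(n^{-2}),\qquad b_2=-\frac{2\tau e^{s/2}\cosh\mu}{n}+O(n^{-2}).$$

*(b) Rule (5) is valid at every $\theta_0$ if $k=o(n^6)$.*

*(c) In the intercept-only model, for every smooth rule and Lebesgue-almost every $\theta_0$, validity requires $k=o(n^6)$.*

The exponent six has a simple source. At each of the orders $n^{-1}$ and $n^{-2}$ there are two equations to satisfy and two functions to choose. At order $n^{-3}$ a third equation appears, and the earlier choices already violate it.

Without covariates, part (a) says that (3) pulls both the intercept and the variance toward zero, by amounts that do not depend on $k$. This agrees qualitatively with Table 3 of Berman et al. (2023). For mean cluster sizes 25, 50 and 100, their bias for $\mathrm{expit}(\beta_1)$ exceeds that of JAGS by 0.012, 0.008 and 0.005 at $k=100$. At $k=500$ the excesses are 0.013, 0.009 and 0.005.

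### 2.3 A parity rule with exact sufficient reduction

To pass $n^6$ we must give up smoothness. Let $\psi$ be the digamma function, and set

$$h_n(y)=\psi(y+1)-\psi(n-y+1),\qquad g_n(y)=\psi'(y+1)+\psi'(n-y+1).$$

Then $h_n(Y)$ estimates $u$, and $g_n(Y)$ estimates its variance, both with exponentially small bias for fixed $u$. Estimating logarithms by digamma functions is a known device (Grassberger, 1988).

We add noise to $h_n(Y)$ so that all clusters have the same variance. Randomization is familiar from the comparison of experiments (Brown and Low, 1996), but here the last binary digit of the count can serve as the coin. For a constant $\bar v_n>0$, define

$$z=h_n(y)+(-1)^y\sqrt{\{\bar v_n-g_n(y)\}_+},\qquad w=1/\bar v_n. \tag{6}$$

**Proposition 4.** *Suppose $\bar v_n\to0$ and $\bar v_n=n^{-a+o(1)}$ with $0\le a<1$. Then (6) is valid at $\theta_0$ whenever*

$$\limsup\frac{\log k}{(\log n)^2}<(1-a)^2\tau_0.$$

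Each of these rules is valid for every polynomial growth of $k$. The choice $\bar v_n=1/\log n$ gives $a=0$ and requires no knowledge of $\theta_0$ or $k$.

The sufficient reduction of Berman et al. (2023) consists of $T_1(u)=(X^\top X)^{-1}X^\top u$ and $T_2(u)=\|u-XT_1(u)\|^2$. Under (6), the update (2) has covariance $\nu I_k$, where $\nu=1/(w+\tau)$. By orthogonal decomposition, $T_1(u)$ and $T_2(u)$ are conditionally independent, with

$$T_1(u)\sim N_d\left(\nu\{wT_1(z)+\tau\beta\},\ \nu(X^\top X)^{-1}\right),\qquad T_2(u)\sim\nu\,\chi^2_{k-d}\left(\nu w^2T_2(z)\right).$$

The second law is noncentral chi-squared. No second approximation is needed, and after one pass through the data an iteration uses only $O(d^2)$ stored numbers.

## 3 Extension to accurate latent conditionals

Rule (6) inflates the variance in (2), so its draws of $u_i$ should not be used for inference about individual clusters. Those effects can be drawn afterward from their exact conditionals given $\theta$. It is also possible to avoid the first-order inflation by splitting each cluster, much as Nussbaum (1996) splits a sample to obtain a pilot estimate.

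Divide the $n$ trials at random into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Their counts $Y^{(1)},Y^{(2)}$ can be generated from $Y$ by a hypergeometric draw. Let $\xi$ be an independent fair sign, and put

$$\kappa=\frac n{n_2},\qquad \hat I=\frac{nY^{(2)}(n_2-Y^{(2)})}{n_2(n_2-1)}.$$

Define

$$\begin{aligned}
v&=(1+1/L)(n_1/n)\,g_{n_1}(Y^{(1)}),\\
\Delta&=(2\kappa-1)v-g_{n_2}(Y^{(2)})-(\kappa-1)v^2\hat I,\\
z&=h_{n_2}(Y^{(2)})+v\{Y^{(1)}-(\kappa-1)Y^{(2)}\}+\xi\sqrt{\Delta_+}.
\end{aligned} \tag{7}$$

**Proposition 5.** *Rule (7) is valid at $\theta_0$ whenever $\limsup\log k/(\log n)^2<\tau_0$. For each fixed $u$, it satisfies $z=\tilde u+o_P(n^{-1/2})$ and $w=n\tilde\pi(1-\tilde\pi)\{1+o_P(1)\}$.*

Within a single cluster, then, (7) and (3) give asymptotically the same normal distribution.

## 4 The limit of normal approximation

The next result shows that the range in Propositions 4 and 5 cannot be enlarged in general. It requires only (A3) of the rule, which may oscillate, randomize, downweight extreme clusters or discard them.

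**Proposition 6.** *Consider the intercept-only model $u_i\sim N(\mu,1/\tau)$ and any rule satisfying (A3).*

*(a) If $\log k/(\log n)^2\to\infty$, the rule is invalid at almost every $(\mu,\tau)$.*

*(b) For each $c>1$, there is a set of $(\mu,\tau)$ of positive Lebesgue measure at which the rule is invalid along $k=\lceil\exp\{c\tau(\log n)^2\}\rceil$.*

The threshold has a direct interpretation. A cluster consists entirely of successes or entirely of failures with probability $\exp\{-(1+o(1))\tau L^2/2\}$. So $\log k=\tau L^2$ is the point at which the expected number of such clusters reaches $k^{1/2+o(1)}$.

## 5 Discussion

The restriction $k=o(n^2)$ on the usual approximation comes from its choice of center and precision. Changing those two numbers extends the range to $o(n^6)$ with a smooth formula, and beyond every polynomial with a parity term.

Our results are asymptotic and assume equal cluster sizes and a compactly supported prior. We have not compared the rules numerically, and their ordering may differ at small $n$. Proposition 6(b) does not exclude a rule that improves the constant on part of the parameter space. The boundary case $\log k\sim\tau(\log n)^2$ remains open, as do models with covariates that vary within clusters.

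## Supplementary Material

Constants $C$ and $c_0>0$ may change from line to line. Since $E_ue^{\lambda S}\le e^{\lambda^2I}$ for real $|\lambda|\le1$, we have

$$E_u\exp(|S|/\sqrt I)\le2e\qquad(I\ge1). \tag{8}$$

### S1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\Lambda$ be the exact log likelihood, and let $\Lambda^\circ$ be the normal log likelihood of $u_1,\dots,u_k$. We claim that each cluster's contribution to the gradient and Hessian of $\Lambda$, or of $\tilde\Lambda$, approaches its contribution to those of $\Lambda^\circ$. More precisely, the supremum over $\Theta$ of the difference tends to zero in mean square, uniformly in $i$.

Uniformity in $i$ is automatic, because all the densities $N(x_i\beta_0,s_0)$ are dominated by one multiple of the $N(0,2s_0)$ density.

For $\tilde\Lambda$, the derivatives are polynomials in $W$ and $z-x_i\beta$, of degree at most two in the latter. Since $0\le W\le1/s$, the claim follows from (A3).

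For $\Lambda$, differentiation under the integral expresses the derivatives as polynomials in the first four moments of the exact full conditional of $u$. Its log density has second derivative $-I(\cdot)-1/s$, so its moments about its mode are uniformly bounded. For a fixed true $u$, the mode tends to $u$ and the nearby curvature diverges. The four moments therefore converge in probability to the powers of $u$, uniformly on $\Theta$.

For uniform integrability, note that the mode $m$ solves $Y-n\,\mathrm{expit}(m)=(m-x_i\beta)/s$. This gives $|m|\le C+|u^*|$, where $u^*=\mathrm{logit}\{(Y+1/2)/(n+1)\}$. Moreover $E_ue^{|u^*|}\le2/(pq)$, which is integrable. The claim follows.

For $\Lambda^*\in\{\Lambda,\tilde\Lambda\}$, the function $k^{-1}\{\Lambda^*(\theta)-\Lambda^*(\theta_0)\}$ thus converges in probability in $C^2(\Theta)$. Up to a constant, its limit is

$$-\frac12\log s-\frac{s_0+(\beta-\beta_0)^\top M(\beta-\beta_0)}{2s}.$$

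This has a unique maximum at $\theta_0$, with Hessian $-J$. Hence the maximizer of $\Lambda^*$ satisfies

$$\hat\theta^*-\theta_0=\{J^{-1}+o_P(1)\}\,k^{-1}\nabla\Lambda^*(\theta_0).$$

Also, with probability tending to one, $\Lambda^*(\theta)\le\Lambda^*(\hat\theta^*)-c_0k|\theta-\hat\theta^*|^2$ on $\Theta$. Taylor expansion and dominated convergence put the corresponding posterior within $o_P(1)$ of $N(\hat\theta^*,(kJ)^{-1})$ in total variation.

The exact score has mean zero and is $O_P(\sqrt k)$. The claim and independence give

$$k^{-1/2}\{\nabla\tilde\Lambda(\theta_0)-\nabla\Lambda(\theta_0)\}=\sqrt k\,\bar b+o_P(1).$$

The two centers therefore differ by $J^{-1}\bar b+o_P(k^{-1/2}+|\bar b|)$. The formula for the distance between normal laws with equal covariance completes the proof. ∎

**Proof of Proposition 2.** Put $m=1/(1+sw)$, $\alpha=W(z-\mu)$ and $U=mD$. Then $sW=1-m$ and $\partial_uU=-W+mI$. Gaussian integration by parts (Stein, 1981) gives $E\{(u-\mu)f\}=sE(Sf+\partial_uf)$ for the functions $f$ of $(Y,z,w,u)$ used below. Consequently

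$$E(\alpha f)=E\{(U+S)f+(1-m)\partial_uf\}.$$

Taking $f=1$ gives $b_1=EU$, and so $\partial_\mu b_1=E(SU+\partial_uU)$. Taking $f=\alpha$ and then $f=U+S$ gives

$$E\alpha^2=E\{(U+S)^2+(1-m)(\partial_uU-I)\}.$$

Since $E_uS^2=I$, subtraction yields $b_2-2\partial_\mu b_1=E(U^2+mW-m^2I)=E\rho_2$. ∎

### S2 Proof of Proposition 3

Write $V=1/I=(2+2\cosh u)/n$, with primes denoting derivatives in $u$. Then

$$V'=(2p-1)V,\qquad V'^2=V(V-4/n),\qquad V''=V-2/n. \tag{9}$$

We write $Z=\mathcal O(n^{-r})$ if, for each $j$, $(E_u|Z|^j)^{1/j}\le C_jn^{-r}e^{C_j|u|}$. For example, $S=\mathcal O(n^{1/2})$.

**Existence of expansions.** The event $|S|>I/2$ has conditional probability $\mathcal O(n^{-r})$ for every $r$, and it contains $Y\in\{0,n\}$. We may therefore reset $(z,v)=(0,1)$ at these two counts. This changes $b_1,b_2$ by less than any power of $n$. All quantities in (4) are then bounded by $n^Ce^{C|u|}$, so the event can be ignored.

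On its complement, $|\tilde u-u|\le\log3$, and we expand in $S$ using $d/dy=V(\tilde u)\,d/d\tilde u$. In particular, $z-u$ and $R$ are $\mathcal O(n^{-1/2})$, while $v$ and $N$ are $\mathcal O(n^{-1})$. So (A3) holds. The moments of $S$ are polynomials in $n$ with coefficients in $\mathcal E$. Expanding $(s+v)^{-1}$ as well gives

$$\rho_i=\sum_{j=1}^3\frac{\rho_{ij}(u,s)}{n^j}+\mathcal O(n^{-7/2}),\qquad b_i=\sum_{j=1}^3\frac{b_{ij}(\mu,s)}{n^j}+O(n^{-7/2}). \tag{10}$$

Here each $\rho_{ij}$ is a polynomial in $1/s$ with coefficients in $\mathcal E$. The second expansion follows from Proposition 2, with $\partial_\mu$ acting on the normal density, and it is uniform for bounded $\mu$. Its coefficients $b_{1j}=E\rho_{1j}$ and $b_{2j}=E\rho_{2j}+2\partial_\mu b_{1j}$ are real analytic in $(\mu,s)$. To identify coefficients, we may work at fixed $u$.

**Moment calculations.** Since $R=(V-v_1/n)S+\mathcal O(n^{-1})$,

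$$E_uN=V-v_1/n+O(n^{-3/2}). \tag{11}$$

Suppose now that $v_1=nV$. Put $\delta=\sum_jz_j(u)n^{-j}$ and $\varepsilon=v_2(u)n^{-2}+v_3(u)n^{-3}$. Let $V_2=VV'$, $V_3=VV_2'$ and $V_4=VV_3'$. Taylor's formula gives

$$v=V+\varepsilon+V_2S+\tfrac12V_3S^2+\mathcal O(n^{-5/2}), \tag{12}$$

$$\begin{aligned}
R={}&\delta-\tfrac12V_2S^2+(V\delta'-\varepsilon)S-\tfrac13V_3S^3\\
&+V\{\tfrac12(V\delta')'-\varepsilon'\}S^2-\tfrac18V_4S^4+\mathcal O(n^{-5/2}).
\end{aligned} \tag{13}$$

We have $E_uS^2=I$, $E_uS^3=-V'I^2$, $E_uS^4=3I^2+O(n)$ and $E_uS^5=O(n^2)$. Together with (9), these give

$$E_uR=\delta-\tfrac12V'+\tfrac12(V\delta')'-\varepsilon'-\tfrac54V'V''-\tfrac13VV'+O(n^{-5/2}). \tag{14}$$

Also $E_uR^2=(\delta-V'/2)^2+V'^2/2+O(n^{-5/2})$, and $v-v^2I=-(v-V)-I(v-V)^2$. Hence

$$E_uN=(\delta-\tfrac12V')^2-\varepsilon-V'^2-\tfrac12VV''+O(n^{-5/2}). \tag{15}$$

Finally, $R=\mathcal O(n^{-1})$ and $v-V=\mathcal O(n^{-3/2})$, so

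$$\rho_1=\frac{E_uR}{s+V}+O(n^{-5/2}),\qquad \rho_2=\frac{E_uN}{(s+V)^2}+O(n^{-5/2}). \tag{16}$$

**Part (a).** Here $\delta=\varepsilon=0$, so $\rho_{11}=-\tau\sinh u$ and $\rho_{21}=0$. This gives the stated expansions. Since $\cosh\ge1$, the vector $\bar b$ has exact order $1/n$, and Proposition 1 applies.

**Part (b).** By (9), rule (5) can be written as

$$z=\tilde u+\frac{V'/2}{1+23V/6-6/n},\qquad v=\frac{V}{1+3V/2-5/n},$$

with $V$ and $V'$ evaluated at $\tilde u$. Both denominators exceed one because $V\ge4/n$, so the rule is smooth. Up to $O(n^{-3})$,

$$\delta=\tfrac12V'-\tfrac32V'V''-\tfrac5{12}VV',\qquad \varepsilon=-V'^2-\tfrac12VV''.$$

Substitution makes (14) and (15) both $O(n^{-5/2})$. By (16), the coefficients with $j=1,2$ in (10) vanish. Thus $\bar b=O(n^{-3})$.

**Part (c).** A nonzero real analytic function vanishes only on a null set. It therefore suffices to show that the six functions $b_{ij}$ cannot all vanish identically.

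Suppose they do. Completeness of the normal location family, applied for each $s$, shows that every $\rho_{ij}$ vanishes. Expand (4) in powers of $v/s$ and use three distinct values of $s$ to separate the first three terms. We obtain

$$E_uR,\quad E_u(Rv),\quad E_uN\ =\ O(n^{-7/2}). \tag{17}$$

Equations (11), (14) and (15) now force, in turn,

$$v_1=nV,\qquad z_1=nV'/2,\qquad \varepsilon=-V'^2-\tfrac12VV''+O(n^{-3}).$$

With these values, (13) gives

$$E_u(RS)=I\{\tfrac12V'^2+V\delta'-\varepsilon-(VV')'\}+O(n^{-3/2})=\tfrac12IV'^2+O(n^{-3/2}),$$

$$E_u(RS^2)=\delta I-\tfrac32V_2I^2+O(n^{-1})=-IV'+O(n^{-1}).$$

Multiplying (12) by $R$ and taking expectations, we find

$$E_u\{R(v-V)\}=\tfrac12V'^3-\tfrac12V'(VV')'+O(n^{-7/2})=-\tfrac12VV'V''+O(n^{-7/2}).$$

For $u\ne0$ this has exact order $n^{-3}$, which contradicts (17). ∎

### S3 Proofs of Propositions 4 and 5

**Lemma 1.** *If $I\ge1$, then $h=h_n(Y)$ and $g=g_n(Y)$ satisfy*

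$$|E_uh-u|+|E_u(h^2-g)-u^2|+|E_u(hS)-1|\le Cne^{-I}.$$

*Proof.* Let $f_n(y,\lambda)=\binom n{y-\lambda}/\binom ny$, with binomial coefficients defined by gamma functions. Its first two derivatives at $\lambda=0$ are $h_n$ and $h_n^2-g_n$.

Let $Y_n$ be the count in the first $n$ trials of a Bernoulli sequence. Pascal's identity gives

$$E\{f_n(Y_n,\lambda)\mid Y_{n+1}=j\}=f_{n+1}(j,\lambda),\qquad 1\le j\le n.$$

For $j\in\{0,n+1\}$, the first two derivatives of the two sides differ by $O(1)$. So each of $E_uh_n$ and $E_u(h_n^2-g_n)$ changes by at most $C(p^{n+1}+q^{n+1})\le2Ce^{-(n+1)pq}$ when $n$ increases by one. Their limits are $u$ and $u^2$, and summing the changes proves the first two bounds.

For the third, $h_n(y+1)-h_n(y)=(n+1)/\{(y+1)(n-y)\}$. Thus

$$E_u(hS)=\partial_uE_uh=npq\,E_u\{h_n(Y_{n-1}+1)-h_n(Y_{n-1})\}=1-p^{n+1}-q^{n+1}.\qquad∎$$

**Lemma 2.** *Suppose $|f|\le B$ on $\{0,\dots,n\}$. Suppose also that, at the integers in the complex disc $|y-np|\le I/2$, $f$ agrees with a function analytic and bounded by $B$ on that disc. Then*

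$$|E_u\{(-1)^Yf(Y)\}|\le CBe^{-c_0\sqrt I}.$$

*Proof.* We may assume $I\ge64$. Let $\ell=\lfloor\sqrt I/8\rfloor$, and let $P$ be the Taylor polynomial at $np$ of degree $\ell-1$. Its $j$th coefficient is at most $B(2/I)^j$ in modulus. Treating $|S|\le I/4$ and $|S|>I/4$ separately gives $|f(Y)-P(Y)|\le3B(4|S|/I)^\ell$. By (8), this has expectation at most $6eB(4\ell/\sqrt I)^\ell\le6eB2^{-\ell}$.

For complex $|\lambda|\le1/4$,

$$|qe^{-\lambda p}-pe^{\lambda q}|\le|q-p|+4|\lambda|pq\le1-pq.$$

Hence $|E_u(-1)^Ye^{\lambda S}|\le e^{-I}$. Cauchy's estimate on $|\lambda|=I^{-1/2}$ gives $|E_u(-1)^YS^j|\le j!\,I^{j/2}e^{-I}$. Summing over $j<\ell$ gives $|E_u(-1)^YP(Y)|\le2Be^{-I}$. ∎

**Proof of Proposition 4.** Assumption (A3) holds because $h-u=\mathcal O(n^{-1/2})$ and $\bar v_n\to0$. Since the weight is constant,

$$b_1=\frac{E(z-u)}{s+\bar v_n},\qquad b_2=\frac{E\{z^2-\bar v_n-u^2-2\mu(z-u)\}}{(s+\bar v_n)^2}.$$

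With $f=\sqrt{(\bar v_n-g)_+}$, we have

$$z=h+(-1)^Yf,\qquad z^2-\bar v_n=h^2-g+2(-1)^Yhf+(g-\bar v_n)_+.$$

Fix $a'\in(a,1)$ and first take $|u|\le(1-a')L$, so that $I\ge n^{a'}/4$. On the disc of Lemma 2, both $y$ and $n-y$ have real part at least $I/2$. The series for $\psi'$ gives $|g_n|\le4/I\le\bar v_n/2$ there for large $n$. Lemma 2 thus applies to $f$ and $hf$ with $B=CL$. The term $(g-\bar v_n)_+$ is bounded, and it vanishes when $|S|\le I/2$. The two lemmas and (8) give

$$|E_uz-u|+|E_uz^2-\bar v_n-u^2|=O(\exp\{-n^{c_0}\}).$$

For the remaining $u$, use $|z|\le CL$ and the normal tail bound. Uniformly for bounded $\mu$,

$$|b_1|+|b_2|\le\exp\{-(1-a')^2\tau L^2/2+O(L)\}. \tag{18}$$

Choose $a'$ close to $a$ and apply Proposition 1. ∎

**Proof of Proposition 5.** Given $u$, the variables $S_j=Y^{(j)}-n_jp$ are independent. Write $h=h_{n_2}(Y^{(2)})$ and $g=g_{n_2}(Y^{(2)})$. Then

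$$R=h-u-\kappa vS_2+\xi\sqrt{\Delta_+}.$$

Fix $a'\in(0,1)$ and take $|u|\le(1-a')L$. The variance $v$ is bounded and depends only on $Y^{(1)}$, and $E_u\hat I=I$. By Lemma 1, up to errors $O(\exp\{-n^{c_0}\})$, we have $E_u(R\mid Y^{(1)})=0$ and

$$\begin{aligned}
E_u(R^2\mid Y^{(1)})&=E_ug-2\kappa v+\kappa v^2I+E_u(\Delta_+\mid Y^{(1)})\\
&=v^2I-v+E_u(\Delta_-\mid Y^{(1)}).
\end{aligned}$$

By (8), the event $\max_j|S_j|\le I^{2/3}$ fails with probability $O(\exp\{-n^{c_0}\})$. On this event $v$, $g$ and $\hat I$ equal $(1+1/L)V$, $\kappa V$ and $I$, each with relative error $O(I^{-1/3})$. For large $n$ it follows that

$$\Delta/V=L^{-1}-(\kappa-1)L^{-2}+O(I^{-1/3})>0,$$

and that $|z-u|=O(I^{-1/3})$.

All quantities are bounded by $n^C(1+u^2)$ for every $u$. So (A3) holds, and by (4) both $\rho_1$ and $\rho_2$ are $O(\exp\{-n^{c_0}\})$ for $|u|\le(1-a')L$. Proposition 2, with $\partial_\mu b_1=\tau E\{(u-\mu)\rho_1\}$, gives (18) again. Taking $a'$ small proves validity.

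For fixed $u$, we have $v/V\to1$ in probability, $h-u=\kappa VS_2+O_P(n^{-1})$ and $\Delta=o_P(n^{-1})$. Thus $z-u=V(S_1+S_2)+o_P(n^{-1/2})=\tilde u-u+o_P(n^{-1/2})$. ∎

### S4 Proof of Proposition 6

We write the two biases as Laplace transforms. Validity beyond the threshold lets us invert them on a region that includes values of $u$ at which almost every count is $0$ or $n$. The first bias then forces such clusters to receive almost no weight. The second spreads this conclusion to ordinary clusters, contradicting (A3).

We use two standard facts about subharmonic functions $f_n$ that are locally uniformly bounded above (Ransford, 1995; Hörmander, 1990).

- *Harmonic majorization.* Inside a half-disc or quarter-disc whose closure lies in the domain, $\limsup f_n$ is at most the harmonic-measure average of its boundary values. This combines the maximum principle with Fatou's lemma.
- *Hartogs' lemma.* If $\limsup f_n\le C$ everywhere, then $f_n\le C+o(1)$ on compact sets. It is enough that the hypothesis hold almost everywhere, by the submean inequality and Fatou's lemma. The lemma also holds for plurisubharmonic functions.

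**Step 0: notation and a crude bound.** For each $y$, there is an interval of length $1/n$ inside $|u|\le L+1$ on which $P(Y=y\mid u)\ge c_0/n$. Indeed, such a bound holds at $u=\tilde u$, or at $u=\mp L$ for $y=0,n$, and the log probability is $n$-Lipschitz in $u$. So $P(Y=y)\ge\exp\{-L^2/(2s)-O(L)\}$ when $u\sim N(0,s)$. Since (A3) holds for arbitrarily large $s$,

$$\max_yE(z^2\mid Y=y)\le e^{o(L^2)}. \tag{19}$$

Put $x=u/L$, $\zeta=z/L$ and $\omega=L^2w$. For $t\ge0$ define

$$H(x,t)=E_u(1-e^{-\omega t}),\qquad A(x,t)=E_u(\zeta\omega e^{-\omega t}),\qquad Q(x,t)=E_u(\zeta^2\omega^2e^{-\omega t}).$$

Let $r=t+x^2/2$ and $\mathcal D=\partial_x-x\partial_t$. In the coordinates $(x,r)$, the operator $\mathcal D$ is simply $\partial_x$. Direct differentiation gives

$$G_1:=A+\mathcal DH=L\,E_u(De^{-\omega t}),$$

$$G_2:=t(Q-2\mathcal DA-\mathcal D^2H)=L^2t\,E_u\{(D^2+w-I)e^{-\omega t}\}.$$

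Write $\langle F,\varphi\rangle=\iint_{t>0}F\varphi\,dx\,dt$. Since $H=0$ at $t=0$, integration by parts at fixed $r$ gives

$$\begin{aligned}
\langle G_1,\varphi\rangle&=\langle A,\varphi\rangle-\langle H,\mathcal D\varphi\rangle,\\
\langle G_2,\varphi\rangle&=\langle Q,t\varphi\rangle+2\langle A,\mathcal D(t\varphi)\rangle-\langle H,\mathcal D^2(t\varphi)\rangle.
\end{aligned} \tag{20}$$

The transforms $\hat G_j(\eta,\tau)=\langle G_j,e^{\eta Lx-\tau L^2r}\rangle$ are holomorphic for $\eta\in\mathbb C$ and $\mathrm{Re}\,\tau>0$. Integrating first in $t$ and using (19) shows that they converge absolutely. It also shows that they are at most $e^{o(L^2)}$, uniformly for bounded $\eta$ and $\mathrm{Re}\,\tau\ge\sigma>0$. At real arguments,

$$\hat G_j(\tau\mu,\tau)=L^{-j-1}s^j\sqrt{2\pi s}\;e^{\tau\mu^2/2}\,E\rho_j. \tag{21}$$

**Step 1: analytic continuation.** We show that, if either part of the proposition fails, then for some $c>1$,

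$$|\hat G_j(\eta,\tau)|\le\exp\{-(c\,\mathrm{Re}\,\tau-o(1))L^2/2\}\quad\text{locally uniformly},\quad j=1,2. \tag{22}$$

The functions $f_{j,n}=2L^{-2}\log|\hat G_j|$ are plurisubharmonic and locally at most $o(1)$.

Suppose (b) fails. By Proposition 1, for almost every $(\mu,\tau)$ both $b_1$ and $b_2$ are $o(e^{-c\tau L^2/2})$. By (21) and Fubini's theorem, for almost every $\tau>0$ we have $\limsup f_{1,n}\le-c\tau$ at almost every real $\eta$.

Fix such a $\tau$. Harmonic majorization on half-discs of growing radius extends the bound to nonreal $\eta$, and Hartogs' lemma makes it locally uniform in $\eta$. Cauchy's estimate then gives the same exponential rate for $\partial_\mu b_1$. By Proposition 2 it holds for $E\rho_2$ at almost every $\mu$, so the same argument applies to $f_{2,n}$.

Now fix $\eta\in\mathbb C$. Apply harmonic majorization to $f_{j,n}+c\,\mathrm{Re}(\tau-\sigma)$ on the quarter-discs

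$$\{\mathrm{Re}\,\tau>\sigma,\quad\pm\mathrm{Im}\,\tau>0,\quad|\tau-\sigma|<\varrho\}.$$

The upper limit is at most zero almost everywhere on the straight sides. It is at most $c\varrho$ on the arc, whose harmonic measure from a fixed point is $O(\varrho^{-2})$. Let $\varrho\to\infty$ and then $\sigma\to0$. Hartogs' lemma in both variables gives (22).

If (a) fails, the initial upper limit is $-\infty$ on a set of positive measure. Boundary sets of positive length have positive harmonic measure, so the same steps give (22) for every $c$.

**Step 2: inversion.** Call a quantity *negligible* if it is smaller than every power of $1/L$. Let $\gamma$ be the $N(0,L^{-2})$ density. Integrating along $\tau=\sigma+i\xi$ gives

$$\langle G_j,e^{i\lambda x}\gamma(r-r_0)\rangle=\frac{L^2}{2\pi}\int_{\mathbb R}e^{L^2(\tau^2/2+\tau r_0)}\,\hat G_j(i\lambda/L,\tau)\,d\xi. \tag{23}$$

Fix $0<c'<c$ and take $\sigma=(c-c')/2$. Let $r_0\le c'/2$, and let $\lambda$ be complex with $|\lambda|\le L$. For $|\xi|\le c$, (22) bounds the integrand by $\exp\{-(\sigma^2-o(1))L^2/2\}$. For $|\xi|>c$, the crude bound gives $\exp\{(c^2/2-\xi^2+o(1))L^2/2\}$. So (23) is uniformly negligible. By Cauchy's estimate, so is its derivative in $\lambda$ at zero.

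Take a smooth $\chi\ge0$, compactly supported in $(-\infty,c/2)$ and equal to one on $[-1,c'/2]$. Let $\chi_L=\chi*\gamma$. By (20),

$$\langle tQ-H,\chi_L(r)\rangle=\langle G_2+2xG_1,\chi_L(r)\rangle,$$

and the right side is negligible. As $0\le H\le1$ and $Q\ge0$, we obtain $\iint_{r\le c'/2}tQ=O(1)$ for every $c'<c$.

On any fixed interval $(0,t_1)$, the integrals of $\omega e^{-\omega t}$ and $t\omega^2e^{-\omega t}$ are comparable to $\min(1,\omega)$ and $\min(1,\omega)^2$. Apply the last bound with a slightly larger $c'$, and use the Cauchy–Schwarz inequality. For every $c'<c$, this yields

$$\int_{x^2\le c'}E_u\{\zeta^2\min(1,\omega)^2\}\,dx+\iint_{r\le c'/2}(tQ+|A|)\,dx\,dt=O(1). \tag{24}$$

Now let $\varphi(x,r)$ be smooth and compactly supported in $\{r\le r_1\}$, where $r_1<c'/2<c/2$. Form $\varphi_L$ by deleting the frequencies $|\lambda|>L$ in $x$ and convolving with $\gamma$ in $r$. By (23), $\langle G_j,\varphi_L\rangle$ is negligible.

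The difference $\varphi_L-\varphi$ and its first two $\mathcal D$-derivatives are uniformly $O(L^{-2})$. On $r>c'/2$ they are $O(\exp\{-L^2(r-r_1)^2/2\})$. Insert this difference in (20). On $r\le c'/2$, use (24). On the rest, use $x^2\le2r$ and the bound $\int_0^\infty(|A|+tQ)\,dt\le e^{o(L^2)}$ from (19). We conclude that, for every fixed smooth $\varphi$ compactly supported in $\{r<c/2\}$,

$$\langle G_j,\varphi\rangle=O(L^{-2}),\qquad j=1,2. \tag{25}$$

**Step 3: extreme clusters have almost no weight.** Choose $1<x_1<x_2<\sqrt c$. This is where $c>1$ is needed. Take $\varphi=f(x)\vartheta(t)$, where $f$ is smooth and supported in $(-x_2,-x_1)$, with $\int f=0$ and $\int xf=1$. Choose a smooth $\vartheta\ge0$ that equals one near zero and has support small enough for (25) to apply.

For $x\le-x_1$ we have $P(Y\ne0\mid u)\le n^{1-x_1}$. Let $A^0(t)$ and $H^0(t)$ be defined as $A$ and $H$, but conditionally on $Y=0$. By (24) and Cauchy–Schwarz, replacing $A,H$ by $A^0,H^0$ in the first line of (20) costs $O(n^{(1-x_1)/2})$. Therefore

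$$O(L^{-2})=\langle A^0-x\,\partial_tH^0,\ f\vartheta\rangle=-\int_0^\infty\vartheta(t)\,\partial_tH^0(t)\,dt.$$

The function $H^0$ is nondecreasing and concave, with $H^0(0)=0$. Hence $H^0=O(L^{-2})$ on bounded intervals. The same argument applies to $Y=n$, so

$$H=O(L^{-2})\quad\text{uniformly on }\{|x|\ge x_1,\ r\le c/2\}. \tag{26}$$

**Step 4: contradiction.** Take a nonzero smooth $\chi\ge0$, compactly supported in $(x_2^2/2,c/2)$. Let $\varphi=\cosh(Kx)\chi(r)$, cut off smoothly where $x^2>c$. The cutoff does not affect the region $t>0$. By (20) and (25),

$$\langle Q,t\varphi\rangle+\langle H,\mathcal D^2(t\varphi)\rangle=\langle G_2,\varphi\rangle-2\langle G_1,\mathcal D(t\varphi)\rangle=O(L^{-2}).$$

The first term is nonnegative. When $|x|\le x_1$ and $\chi(r)>0$, we have $t\ge t_0=(x_2^2-x_1^2)/2$. For a sufficiently large fixed $K$, on this set,

$$\mathcal D^2(t\varphi)=\chi(r)\{(K^2t-1)\cosh(Kx)-2Kx\sinh(Kx)\}\ge\chi(r).$$

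The region $|x|>x_1$ contributes $O(L^{-2})$ by (26). Since $H$ is nondecreasing in $t$, it follows that

$$\int_{|x|\le x_1}H(x,t_0)\,dx=O(L^{-2}).$$

But (A3) gives $\int_{-1}^1H(u/L,t_0)\,du\to2$, so this integral is at least $\{2+o(1)\}/L$. The contradiction proves both parts. ∎
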